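\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Symmetric Submodular Maximization\\ in One Deterministic Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wan, Zhang, Sun and Zhang gave a deterministic $0.432$-approximation with $O(kn)$ queries for maximizing a symmetric submodular function under a cardinality constraint, and asked for a deterministic algorithm with linearly many queries. We give one with ratio $1/2-\epsilon$. It reads the input once, stores $O_\epsilon(k)$ elements and makes $O_\epsilon(n)$ queries. The ratio $1/2$ is optimal even for randomized offline algorithms with polynomially many queries. For general non-monotone functions, in contrast, the optimal single-pass ratio is $4/9$, which is strictly below the offline ratio.

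The result follows from a stronger statement. Let the elements carry weight vectors of a fixed dimension. One pass produces a list of constantly many sets such that every set of bounded weight is matched by a listed set with nearly the same weight vector and, up to a small error, at least half its value. The constraint may therefore be chosen after the pass, and need not be down-closed or convex. Our tools also give a deterministic, fully polynomial $(1/2-\epsilon)$-approximation for any number of packing and covering constraints of large width, which are met up to a factor $1\pm\epsilon$.
\end{abstract}

\section{Introduction}

A set function is symmetric if it takes the same value on every set and on its complement. Cuts in graphs and hypergraphs and the mutual information between two groups of random variables are symmetric and submodular. Without constraints, such functions can be maximized within a factor $1/2$, and no better with polynomially many queries \cite{FMV}. Feldman \cite{Feldman} showed that this hardness persists under a cardinality constraint, and gave a randomized $0.432$-approximation for down-closed constraints.

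Wan, Zhang, Sun and Zhang \cite{WZSZ} asked how much of this can be done quickly and deterministically. They reached $0.432$ with $O(kn)$ queries under a cardinality constraint, and $0.432-\epsilon$ under packing constraints of large width. They left open a deterministic algorithm with linearly many queries.

Since then, algorithms for general non-monotone functions have overtaken $0.432$. Offline, a ratio $\chi-\epsilon$ with $0.464<\chi<0.471$ can be attained deterministically with $n^{O_\epsilon(1)}$ queries \cite{CGLSZ}. In one pass with polynomially many queries, the optimal ratio under a cardinality constraint is exactly $4/9$ \cite{Stream}. To our knowledge, these are also the best published ratios for symmetric functions.

Thus, for general functions, the restriction to one pass lowers the ratio. We prove that for symmetric functions it does not, even if the algorithm must also be deterministic and use linearly many queries.

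\subsection{Our Contributions}

\begin{enumerate}
\item \emph{Load constraints} (Theorem~\ref{thm:main}, our main result). Let each element have a non-negative weight vector of dimension $m$, and call the sum of these vectors over a set its load. We give a deterministic single-pass algorithm with $O_{\epsilon,m}(n)$ queries that outputs $O_{\epsilon,m}(1)$ sets. For \emph{every} set $O$ whose load has $\ell_1$-norm at most $1$, one of them has load within $\epsilon$ of that of $O$ and value at least $f(O)/2-\epsilon\OPT$. Here $\OPT$ is the largest value of such a set $O$. If the individual weights are small, the value is at least $(1/2-\epsilon)f(O)$. This covers, for example, simultaneous lower and upper quotas on a fixed number of overlapping groups.

\item \emph{Cardinality and packing constraints} (Theorems~\ref{thm:card} and~\ref{thm:pack}). Under a cardinality constraint, or a fixed number of packing constraints of large width, we obtain ratio $1/2-\epsilon$ with no violation. The algorithm is again deterministic, makes one pass and uses linearly many queries. This answers the question of \cite{WZSZ} with the optimal ratio.

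\item \emph{Many constraints} (Theorem~\ref{thm:many}). For any number $m$ of packing and covering constraints of width $\Omega(\epsilon^{-2}\log(mn/\epsilon))$, a deterministic offline algorithm attains $1/2-\epsilon$ with $O(n^3/\epsilon^2)$ queries. The constraints hold up to a factor $1\pm\epsilon$, and exactly if all are packing constraints. The width needed is larger than the $\epsilon^{-2}\log m$ of \cite{WZSZ}.
\end{enumerate}

All results hold for posimodular submodular functions, a class that contains the symmetric ones and the monotone ones. The constants hidden in the first two items are $2^{\mathrm{poly}(m/\epsilon)}$, so these algorithms are not practical as they stand. Table~\ref{tab} gives a comparison.

\begin{table}[t]
\centering\small
\begin{tabular}{llllll}
\hline
Constraint & Function & Ratio & Queries & Access & Type\\ \hline\hline
Cardinality & Symmetric & $0.432$ \cite{WZSZ} & $O(kn)$ & Offline & Det\\
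Cardinality & Symmetric & $0.432-\epsilon$ \cite{WZSZ} & $O(k^2+n\log\epsilon^{-1})$ & Offline & Rand\\
Cardinality & General & $\chi-\epsilon$ \cite{CGLSZ} & $n^{O_\epsilon(1)}$ & Offline & Det\\
Cardinality & General & $4/9-\epsilon$ \cite{Stream} & $\mathrm{poly}(n)$ & One pass & --\\
Cardinality & Symmetric & $1/2-\epsilon$ (Thm.~\ref{thm:card}) & $O_\epsilon(n)$ & One pass & Det\\ \hline
Packing & Symmetric & $0.432-\epsilon$ \cite{WZSZ} & $O(n^2)$ & Offline & Det\\
Packing & Symmetric & $1/2-\epsilon$ (Thm.~\ref{thm:pack}) & $O_{\epsilon,m}(n)$ & One pass & Det\\
Packing, covering & Symmetric & $1/2-\epsilon$ (Thm.~\ref{thm:many}) & $O(n^3/\epsilon^2)$ & Offline & Det\\ \hline
\end{tabular}
\caption{Earlier and new results. The last three rows assume large width.}
\label{tab}
\end{table}

The proof has two parts. The first is a deterministic procedure that builds two solutions side by side. For a posimodular function $h$ and an unknown set $X$, it leads to a solution of value about $(h(X)+h(\emptyset))/2$ with about the load of $X$. The second is a streaming summary $U$. It contains a random set that replaces the discarded part $O\setminus U$ in both load and marginal value. We force this set into the solution and force an identically distributed set out. The resulting function $h$ is still posimodular, and $h(O\cap U)+h(\emptyset)$ is essentially at least $f(O)$. Hence the factor $1/2$ is lost only once.

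\subsection{Related Work}

For monotone functions under a cardinality constraint, thresholding gives $1/2-\epsilon$ in one pass \cite{BMKK}, which is optimal for small memory \cite{FNSZ}. Offline, $1-1/e-\epsilon$ is possible deterministically with linearly many queries \cite{LFKK}. Single-pass ratios for monotone functions include $1/2-\epsilon$ for one knapsack \cite{Stream} and $1/(1+2m)-\epsilon$ for $m$ knapsacks \cite{YXC}, with no assumption on the width. Mizrachi et al.~\cite{MSSU} treat a fixed number of packing and covering constraints offline.

For non-monotone functions, Alaluf et al.~\cite{AEFNS} turn an offline ratio $\alpha$ into a single-pass ratio $\alpha/(1+\alpha)-\epsilon$. Even $\alpha=1/2$ gives only $1/3$ in this way. Chen and Kuhnle \cite{CK} obtain a constant ratio deterministically in one pass with linearly many queries. Aggarwal and Lu \cite{AL} reach $4/9-\epsilon$ offline and show that $0.471$ is impossible under a cardinality constraint.

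Several of our ingredients are known. The affine upper bound of Lemma~\ref{lem:major} is the hybrid argument for double greedy \cite{BFNS}. Ordering the elements by $x_u(1-x_u)$ and feeding such a bound to online gradient ascent is the method of Aggarwal and Lu \cite{AL}, who build on \cite{PA,Zinkevich}. Our addition is the potential in Lemma~\ref{lem:sweep}, which gives $1/2$, preserves loads, and is a pessimistic estimator in the sense of \cite{Raghavan}. In the streaming part, keeping disjoint copies of a thresholded solution comes from \cite{AEFNS}, and branching over guessed marginal values appears in \cite{HKMY}. The $4/9$ theorem of \cite{Stream} is the closest earlier result. We do not use it, and we claim no priority for the idea of branching over thresholds. Our estimate of $\OPT$ uses two disjoint greedy sets, as in \cite{HCCW,CK}.

\subsection{Paper Structure}

Section~\ref{sec:pre} fixes the model and proves basic properties. Section~\ref{sec:sweep} develops the offline procedure. Section~\ref{sec:load} proves the main theorem. Sections~\ref{sec:card} and~\ref{sec:pack} treat cardinality, packing and covering constraints, and Section~\ref{sec:end} lists open questions.

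\section{Preliminaries}\label{sec:pre}

The ground set $N$ has $n$ elements. We write $f(T\mid S)=f(S\cup T)-f(S)$, abbreviate $\{u\}$ to $u$, and put $[j]=\{1,\dots,j\}$. A function $f$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$, and \emph{posimodular} if
\[ f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A)\qquad\text{for all }A,B. \]
We call $f$ \emph{admissible} if it is non-negative, submodular and posimodular. A non-negative symmetric submodular function is admissible, by submodularity for $A$ and $N\setminus B$. Unlike symmetry, admissibility survives restriction to a subset of $N$.

Posimodularity with $A=B$ gives $f(A)\ge f(\emptyset)$. Hence $f-f(\emptyset)$ is admissible, and all our guarantees for it carry over to $f$. We therefore assume $f(\emptyset)=0$ for the input function, but not for the auxiliary functions $h$ below.

A single-pass algorithm sees the elements in an adversarial order and cannot recover an element it has discarded. It may query $f$ on any set of stored elements, feasible or not.

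In Section~\ref{sec:load}, element $u$ arrives with a vector $w_u\in\mathbb{R}_+^m$ whose \emph{size} $s(u)=\|w_u\|_1$ is at most $1$. The \emph{load} and size of a set are $w(S)=\sum_{u\in S}w_u$ and $s(S)=\sum_{u\in S}s(u)$. Both extend linearly to vectors $x\in[0,1]^N$. We put
\[ \OPT=\max\{f(S):s(S)\le1\},\qquad k=\max\{|S|:s(S)\le1\}. \]
If all elements of $Y$ have size at most $c$, then $Y$ splits into at most $2s(Y)/c+1$ parts of size at most $c$: start with singletons and merge parts while possible. Since $f$ is subadditive,
\begin{equation}\label{eq:growth}
f(Y)\le(2s(Y)+1)\OPT\qquad\text{and}\qquad |Y|\le(2s(Y)+1)k.
\end{equation}
An unmarked norm is Euclidean. The \emph{mean} of a random set is its vector of inclusion probabilities. Random sets handled by our algorithms have explicitly listed supports, so their expectations are computed exactly.

\subsection{Properties of Admissible Functions}

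The first lemma plays the role that Lemma~1 of \cite{WZSZ} plays there.

\begin{lemma}\label{lem:posi}
Let $h$ be admissible.
\begin{enumerate}
\item[(a)] If $A,B,T$ are pairwise disjoint, then $h(T\mid A)+h(T\mid B)\ge0$. In particular, $h(T\mid A)\ge-h(T)$.
\item[(b)] For all $Y$ and $T$, we have $h(Y\cup T)+h(Y\setminus T)\ge h(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply posimodularity to $A\cup T$ and $B\cup T$ for (a), and to $Y\cup T$ and $Y\setminus T$ for (b).
\end{proof}

\begin{lemma}\label{lem:lovasz}
Let $h$ be non-negative and submodular. Suppose that a random set $Y$ misses each element of $X$ with probability at most $\alpha$, and contains each other element with probability at most $\beta$. Then $\E h(Y)\ge(1-\alpha-\beta)h(X)$.
\end{lemma}
\begin{proof}
Let $y$ be the mean of $Y$. Convexity of the Lov\'asz extension \cite{Lovasz} gives $\E h(Y)\ge\int_0^1h(\{u:y_u>t\})\,dt$. For $\beta<t<1-\alpha$, the set in the integrand is $X$.
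\end{proof}

\begin{lemma}\label{lem:noise}
Let $h$ be admissible. Let $(P,Q)$ be a random pair of disjoint sets that has the same distribution as $(Q,P)$. Then $X\mapsto\E h((X\cup P)\setminus Q)$ is admissible.
\end{lemma}
\begin{proof}
Non-negativity and submodularity hold for each outcome. Put $A'=(A\cup P)\setminus Q$ and $B'=(B\cup Q)\setminus P$. Then
\[ A'\setminus B'=((A\setminus B)\cup P)\setminus Q,\qquad B'\setminus A'=((B\setminus A)\cup Q)\setminus P. \]
Apply posimodularity to $A'$ and $B'$, take expectations, and exchange $P$ with $Q$ in the two terms where $Q$ is added.
\end{proof}

\section{The Twin Sweep}\label{sec:sweep}

Throughout this section, $h$ is an admissible function on a set $U$ of $\nu$ elements. We show how to turn a point $x\in[0,1]^U$ into a set $R$ together with an affine upper bound on $h$ whose value at $x$ is about $2h(R)-h(\emptyset)$ or less.

\subsection{Rounding One Point}

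Number the elements $1,\dots,\nu$ so that $d_j=|x_j-\frac12|$ is non-increasing. Put $d_0=\frac12$ and $U_j=\{j+1,\dots,\nu\}$. For $Y\subseteq U$ and $z\in[0,1]^U$, define
\begin{gather*}
p_j(Y)=h(j\mid Y\cap[j-1]),\qquad q_j(Y)=h\bigl(j\mid(Y\cap[j-1])\cup U_j\bigr),\\
\Lambda_Y(z)=h(Y)+\sum_{j\notin Y}z_j\,p_j(Y)-\sum_{j\in Y}(1-z_j)\,q_j(Y).
\end{gather*}
The procedure also receives a penalty $\Pi:2^U\to\mathbb{R}$. For $Y\subseteq[j]$, let $\Pi_j(Y)$ be the expected penalty after each $i>j$ is added to $Y$ independently with probability $x_i$. Write $\bar\Pi=\Pi_0(\emptyset)$. For the penalties used below, $\Pi_j$ has a closed form and needs no queries. For $Y,R,R'\subseteq[j]$, put
\begin{align*}
\varphi_j(Y)&=\frac{h(Y)+h(Y\cup U_j)}2-\sum_{i\in[j]\setminus Y}x_ip_i(Y)+\sum_{i\in Y}(1-x_i)q_i(Y)-\Pi_j(Y),\\
e_j(R,R')&=h(U_j\mid R\setminus R')+h(U_j\mid R'\setminus R),\\
\Psi_j(R,R')&=\varphi_j(R)+\varphi_j(R')-d_j\,e_j(R,R').
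\end{align*}
Algorithm~\ref{alg:sweep} is greedy with respect to $\Psi$.

\begin{algorithm}[h]
\KwIn{admissible $h$, point $x\in[0,1]^U$, penalty $\Pi$.}
$R\gets\emptyset$, $R'\gets\emptyset$\;
\For{$j=1$ \KwTo $\nu$}{
Form the pairs $(R\cup j,R')$ and $(R,R'\cup j)$\;
Form a third pair: $(R\cup j,R'\cup j)$ if $x_j>\frac12$, and $(R,R')$ otherwise\;
Replace $(R,R')$ by the one of the three pairs that maximizes $\Psi_j$\;
}
\Return whichever of $R$ and $R'$ has the larger value of $\varphi_\nu$\;
\caption{\textsc{Twin-Sweep}}\label{alg:sweep}
\end{algorithm}

\begin{lemma}\label{lem:major}
For every $Y\subseteq U$ and every random set $X$ with mean $z$, we have $\Lambda_Y(z)\ge\E h(X)$. In particular, $\Lambda_Y\ge0$ on $[0,1]^U$.
\end{lemma}
\begin{proof}
Since $\Lambda_Y$ is affine, we may take $X$ to be a fixed set. Let $H_j=(Y\cap[j])\cup(X\cap U_j)$, so that $H_0=X$ and $H_\nu=Y$. By submodularity, $h(H_{j-1})-h(H_j)$ is at most $p_j(Y)$ if $j\in X\setminus Y$, and at most $-q_j(Y)$ if $j\in Y\setminus X$. Otherwise it is zero. Sum over $j$.
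\end{proof}

\begin{lemma}\label{lem:sweep}
Algorithm~\ref{alg:sweep} makes $O(\nu)$ queries to $h$, and its output $R$ satisfies
\[ 2h(R)-\Pi(R)\ \ge\ \Lambda_R(x)+h(\emptyset)-\bar\Pi. \]
\end{lemma}
\begin{proof}
The sums in $\varphi_j$ are maintained incrementally, so each step takes $O(1)$ queries. We have $\Psi_0=2h(\emptyset)-2\bar\Pi$. At the end, $e_\nu=0$ and $\varphi_\nu(Y)=2h(Y)-\Lambda_Y(x)-\Pi(Y)$. It therefore suffices to show that $\Psi$ never decreases.

Consider step $j$. Lemma~\ref{lem:posi}(a) gives $e_{j-1}\ge0$, so replacing the coefficient $d_{j-1}$ by $d_j$ does not decrease $\Psi_{j-1}$. Now drop the index $j$ from $x,d,p,q$, and give the three pairs the probabilities $\frac12-d$, $\frac12-d$ and $2d$. We show that the expected change is non-negative.

Each $Y\in\{R,R'\}$ receives $j$ with probability $x$. Its penalty term is unchanged in expectation, so the expected change of $\varphi(Y)$ is
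\[ \frac{x\,p(Y)-(1-x)q(Y)}2-x(1-x)\bigl(p(Y)-q(Y)\bigr)=\bigl(x-\tfrac12\bigr)\bigl(x\,p(Y)+(1-x)q(Y)\bigr). \]
Each $V\in\{R\setminus R',R'\setminus R\}$ receives $j$ with probability $\frac12-d$. Its term in $e$ changes by $-p(V)$ if it does, and by $-q(V)$ otherwise. So $V$ contributes
\[ d\Bigl(\bigl(\tfrac12-d\bigr)p(V)+\bigl(\tfrac12+d\bigr)q(V)\Bigr) \]
to the expected change of $\Psi$.

If $x\le\frac12$, match $R$ with $R\setminus R'$ and $R'$ with $R'\setminus R$. A matched pair $(Y,V)$ contributes
\[ d\Bigl(x\bigl(p(V)-p(Y)\bigr)+(1-x)\bigl(q(V)-q(Y)\bigr)\Bigr). \]
This is non-negative by submodularity, because $V\subseteq Y$.

If $x>\frac12$, match $R$ with $R'\setminus R$ and $R'$ with $R\setminus R'$. A matched pair contributes
\[ d\Bigl(x\bigl(p(Y)+q(V)\bigr)+(1-x)\bigl(q(Y)+p(V)\bigr)\Bigr). \]
This is non-negative by Lemma~\ref{lem:posi}(a), because $Y$, $V$, $U_j$ and $\{j\}$ are pairwise disjoint.
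\end{proof}

\subsection{Choosing the Points}

Let $K\subseteq[0,1]^U$ be a non-empty polytope, with a penalty specified for each $x\in K$. Suppose we know numbers $\lambda_u>0$ with $|h(u\mid Y)|\le\lambda_u$ for all $u$ and $Y$. Put $L=\sum_u\lambda_u$ and $\|z\|_\lambda^2=\sum_u\lambda_uz_u^2$. Algorithm~\ref{alg:ascent} is online gradient ascent \cite{Zinkevich}. Its projections are convex quadratic programs and need no queries.

\begin{algorithm}[h]
\KwIn{admissible $h$, polytope $K$, penalties, bounds $\lambda$, number of rounds $T$.}
Choose any $x^1\in K$\;
\For{$t=1$ \KwTo $T$}{
Run \textsc{Twin-Sweep} at $x^t$ to get $R_t$ and $\Lambda_t=\Lambda_{R_t}$, and let $g^t$ be the gradient of $\Lambda_t$\;
$x^{t+1}\gets$ the point of $K$ closest in $\|\cdot\|_\lambda$ to $\bigl(x^t_u+g^t_u/(\lambda_u\sqrt T)\bigr)_{u\in U}$\;
}
\Return $R_1,\dots,R_T$\;
\caption{\textsc{Ascent}}\label{alg:ascent}
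\end{algorithm}

\begin{lemma}\label{lem:ascent}
Algorithm~\ref{alg:ascent} makes $O(T\nu)$ queries to $h$. For every random set $X$ whose mean lies in $K$, some round $t$ satisfies
\[ 2h(R_t)-\Pi(R_t)\ \ge\ \E h(X)+h(\emptyset)-\bar\Pi-L/\sqrt T, \]
where $\Pi$ and $\bar\Pi$ are taken at $x^t$.
\end{lemma}
\begin{proof}
Let $z$ be the mean of $X$. Each $g^t_u$ is a marginal value of $u$, so $|g^t_u|\le\lambda_u$. Projection onto $K$ does not increase the distance to $z$. Hence
\[ \|x^{t+1}-z\|_\lambda^2\le\|x^t-z\|_\lambda^2-\frac2{\sqrt T}\ip{g^t}{z-x^t}+\frac LT. \]
Summing and using $\|x^1-z\|_\lambda^2\le L$ gives $\sum_t(\Lambda_t(z)-\Lambda_t(x^t))\le L\sqrt T$. So some $t$ has $\Lambda_t(x^t)\ge\Lambda_t(z)-L/\sqrt T$. Apply Lemmas~\ref{lem:major} and~\ref{lem:sweep}.
\end{proof}

\section{Load Constraints}\label{sec:load}

We now prove the main theorem. Sections~\ref{sec:stream} and~\ref{sec:post} assume $\OPT\le1$, and Section~\ref{sec:scale} removes this assumption.

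Fix $\delta=\Theta(\epsilon^4/m)$ with a sufficiently small absolute constant, such that $1/\delta$ is an integer and $26m\delta\le1$. Call a quantity \emph{bounded} if it is at most $2^{\mathrm{poly}(m/\epsilon)}$. An $O(\cdot)$ without a subscript hides only absolute constants.

\subsection{The Streaming Algorithm}\label{sec:stream}

An element is \emph{small} if its size is at most $\delta^2$, and \emph{large} otherwise. The \emph{type} of a large element is its weight vector rounded down to $(\delta^3/m)\mathbb{Z}^m$. Two vectors of the same type differ by at most $\delta^3$ in $\ell_1$-norm.

The algorithm stores elements in disjoint \emph{blocks}, which are arranged in a rooted tree. A block consists of $1/\delta$ disjoint sets called \emph{lanes}. It is created empty and open, and it may later close, after which it never changes. The root and the closed blocks are the \emph{nodes}. Only nodes have children.

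Independently for every block $B$, let $(P_B,Q_B)$ be a uniformly random ordered pair of distinct lanes. For a node $\sigma$, let $P_\sigma$ and $Q_\sigma$ be the unions of $P_B$ and $Q_B$, respectively, over the blocks on the path from the root to $\sigma$, inclusive. Both are empty for the root. A node $\sigma$ of depth at most $3\delta^{-3}$ has the following children.
\begin{itemize}
\item A block $(\sigma,\pi)$ for each price vector $\pi\in\delta\mathbb{Z}^m\cap[-2/\delta,2/\delta]^m$. Its lane $C$ \emph{accepts} a small element $u$ if $\E f(u\mid P_\sigma\cup C)\ge\ip\pi{w_u}$. The block closes when its total size reaches $\delta^2$. Its size is therefore always below $2\delta^2$.
\item A block $(\sigma,a,\tau)$ for each type $a$ and each $\tau\in\delta^3\mathbb{Z}\cap[-1,1]$. An empty lane \emph{accepts} a large element $u$ of type $a$ if $\E f(u\mid P_\sigma)\ge\tau$. The block closes when every lane holds one element.
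\end{itemize}
Prices may be negative. This is what allows the algorithm to meet lower bounds on the load.

\begin{algorithm}[h]
\KwIn{a stream of elements with their weight vectors, objective $f$, parameter $\delta$.}
Open the children of the root\;
\ForEach{arriving element $u$}{
\eIf{some lane of an open block accepts $u$}{
Put $u$ into exactly one such lane\;
If its block now closes and has depth at most $3\delta^{-3}$, open its children\;
}{Discard $u$\;}
}
\Return the tree and the set $U$ of stored elements\;
\caption{\textsc{Stream}}\label{alg:stream}
\end{algorithm}

The tree has depth $O(\delta^{-3})$ and degree $(m/\delta)^{O(m)}$. Hence the number of blocks, the support of each $(P_\sigma,Q_\sigma)$, the number of queries per element, and $s(U)$ are all bounded. By \eqref{eq:growth}, so is $|U|/k$.

For a node $\sigma$ and $X\subseteq U$, define
\[ h_\sigma(X)=\E f\bigl((X\cup P_\sigma)\setminus Q_\sigma\bigr). \]
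This function is admissible by Lemma~\ref{lem:noise}.

\begin{lemma}\label{lem:core}
For every $O\subseteq N$ with $s(O)\le1$, there are a node $\sigma$ and a random set $J\subseteq U$ of small elements such that
\begin{enumerate}
\item[(i)] $\E h_\sigma((O\cap U)\cup J)+h_\sigma(\emptyset)\ge f(O)-11\delta$;
\item[(ii)] $\E s(J)\le4\delta$ and $\E s(P_\sigma)\le4$;
\item[(iii)] $\E\|w(P_\sigma)-w(O\setminus U)\|\le6\sqrt\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Read $O\setminus U$ in order of arrival and cut it into \emph{windows}, ending a window as soon as its size reaches $\delta^2$. There are at most $\delta^{-2}+1$ windows. Each consists of a set $I$ of small elements with $s(I)<2\delta^2$, possibly followed by one large element.

\medskip\noindent\emph{A walk in the tree.} We maintain a node $\sigma$, initially the root, and a vector $D\in\mathbb{R}^m$, initially zero. We also assign a charge $c_o$ to every $o\in O\setminus U$. A window with last element $o^*$ is processed as follows.
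\begin{enumerate}
\item Let $\pi$ be $D/\delta$ rounded down to $\delta\mathbb{Z}^m$, and examine the block $B=(\sigma,\pi)$. If $B$ closed before $o^*$ arrived, set $\sigma\gets B$ and $D\gets D+\delta w(B)$, and repeat this step.
\item Otherwise call $B$ a \emph{witness}. Put $c_o=\ip\pi{w_o}$ for every $o\in I$, and set $D\gets D-w(I)$.
\item If $o^*$ is large, let $a$ be its type, and let $\tau$ be $\E f(o^*\mid P_\sigma)$ rounded down to $\delta^3\mathbb{Z}$. Examine $B=(\sigma,a,\tau)$, put $c_{o^*}=\tau+\delta^3$, and set $\sigma\gets B$.
\end{enumerate}
At all times, the children of $\sigma$ were opened before $o^*$ arrived. In step 3 we have $|\tau|\le1$, by submodularity, Lemma~\ref{lem:posi}(a) and $f(o^*)\le1$. The block $B$ would have accepted $o^*$ had it still been open. Since $o^*$ was discarded, $B$ closed earlier, so the move is legitimate.

Let $\mu$ be the expected size of the small elements of $P_\sigma$. The vector $D$ is their expected load minus the load of the charged small elements. As long as $\mu\le2$, we have $\|D\|_\infty\le2$, and $\sigma$ has depth at most $2\delta^{-3}+\delta^{-2}$. The next block to be examined then exists. We prove below that $\mu\le2$ is maintained.

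\medskip\noindent\emph{Charges bound marginal values.} Let $o$ be charged, and let $Z\subseteq U$ be a random set that contains $P_B$ for every block $B$ examined so far. Here lanes have their final contents. We claim that
\begin{equation}\label{eq:charge}
\E f(o\mid Z)\le c_o.
\end{equation}
For large $o$, this follows from step 3 and submodularity. For small $o$, consider the blocks examined in step 1 for its window. The first was opened before the window began, each later one was opened when its predecessor closed, and the witness was still open when $o^*$ arrived. So one of them, say $(\sigma',\pi')$, was open when $o$ arrived, and all its lanes rejected $o$. Submodularity gives $\E f(o\mid Z)\le\ip{\pi'}{w_o}$. During step 1 the vector $D$ only grows, so $\pi'\le\pi$ coordinatewise, where $\pi$ is the price of the witness. This proves \eqref{eq:charge}.

Let $O'$ be the set of elements charged so far. By \eqref{eq:charge} and Lemma~\ref{lem:posi}(a),
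\begin{equation}\label{eq:neg}
\sum_{o\in O'}c_o\ge\E f(O'\mid Z)\ge-f(O')\ge-1.
\end{equation}

\medskip\noindent\emph{The path pays for the charges.} Let $G=\E f(P_\sigma)-\sum_{o\in O'}c_o$, which is initially zero. By the acceptance rule, a move to $B$ in step 1 raises $\E f(P_\sigma)$ by at least $\ip\pi{\delta w(B)}$. So whenever step 1 or step 2 changes $D$ by a vector $\Delta$, the quantity $G$ changes by at least $\ip\pi\Delta$. Since $\|\Delta\|\le\|\Delta\|_1\le2\delta^2$,
\[ \ip\pi\Delta\ge\frac{\ip D\Delta}\delta-\delta\|\Delta\|_1\ge\frac{\|D+\Delta\|^2-\|D\|^2}{2\delta}-2\delta\|\Delta\|_1. \]
Step 3 raises $\E f(P_\sigma)$ by at least $\tau$, so it lowers $G$ by at most $\delta^3$. It occurs at most $\delta^{-2}$ times.

Suppose that $\mu\le2$ before some step. Then $\mu\le3$ after it, and the norms $\|\Delta\|_1$ so far sum to at most $\mu+1\le4$. Therefore
\begin{equation}\label{eq:pot}
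G\ge\frac{\|D\|^2}{2\delta}-9\delta.
\end{equation}
In every outcome, the load of the large elements of $P_\sigma$ is within $\delta$, in $\ell_1$-norm, of the load of the charged large elements. Hence $\E s(P_\sigma)\le\mu+2\le5$. Now \eqref{eq:growth} and \eqref{eq:neg} give $G\le12$, and \eqref{eq:pot} gives $\|D\|^2\le26\delta$. It follows that $\mu\le1+\sqrt m\,\|D\|\le2$. By induction the walk is well defined, and these bounds hold at its end.

\medskip\noindent\emph{Conclusion.} Let $\sigma$ be the final node. Let $J$ be the union of $P_B$ over the witnesses $B$ that are not on the path to $\sigma$. Then $\E s(J)\le(\delta^{-2}+1)\cdot2\delta^3\le4\delta$ and $\E s(P_\sigma)\le\mu+2\le4$, which is (ii).

The load of the small elements of $P_\sigma$ is a sum of independent vectors of $\ell_1$-norm at most $2\delta^2$. Its expected squared distance from its mean is thus at most $2\delta^2\mu\le4\delta^2$. So the left side of (iii) is at most $\|D\|+2\delta+\delta\le6\sqrt\delta$.

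The set $J$ is independent of $(P_\sigma,Q_\sigma)$ and disjoint from $Q_\sigma$. Hence $Z=((O\cap U)\cup J\cup P_\sigma)\setminus Q_\sigma$ satisfies \eqref{eq:charge}, and $\E f(Z)=\E h_\sigma((O\cap U)\cup J)$. Each stored element lies in exactly one lane, so Lemma~\ref{lem:lovasz} applies to $Z\cup(O\setminus U)$ with $\alpha=\beta=\delta$. Together with \eqref{eq:charge} and \eqref{eq:pot}, this gives
\[ (1-2\delta)f(O)\le\E f(Z\cup(O\setminus U))\le\E f(Z)+\sum_{o\in O\setminus U}c_o\le\E f(Z)+h_\sigma(\emptyset)+9\delta. \]
Since $f(O)\le1$, part (i) follows.
\end{proof}

\subsection{Building the List}\label{sec:post}

To run \textsc{Ascent} for a bounded number of rounds, we need a bounded $L$. A second use of Lemma~\ref{lem:noise} provides it.

\begin{lemma}\label{lem:smooth}
Let $h$ be admissible on $U$, and let $r\ge2$. With $O(r|U|)$ queries, one can find a partition $C_1,\dots,C_r$ of $U$ and numbers $\lambda_u>0$ with the following property. If $(C,C')$ is a uniformly random ordered pair of distinct parts, then
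\[ \tilde h(X)=\E h((X\cup C)\setminus C') \]
is admissible, $\tilde h\ge(1-2/r)h$, $|\tilde h(u\mid X)|\le\lambda_u$ for all $u$ and $X$, and $\sum_u\lambda_u\le1+r\max h$.
\end{lemma}
\begin{proof}
Start with empty parts, and put each $u$ in turn into the part where its marginal value is largest. Call this value $g_u$, and set $\lambda_u=g_u+1/|U|$. Lemma~\ref{lem:posi}(a) gives $g_u\ge0$. Also $\sum_ug_u=\sum_i(h(C_i)-h(\emptyset))\le r\max h$. The first two claims follow from Lemmas~\ref{lem:noise} and~\ref{lem:lovasz}.

For the third, let $u\notin X$ and fix an outcome $(C,C')$. If $u\in C\cup C'$, adding $u$ to $X$ has no effect. Otherwise its effect is $h(u\mid Y)$ for a set $Y$ that contains $C$ and is disjoint from $C'$. By submodularity and Lemma~\ref{lem:posi}(a),
\[ -g_u\le-h(u\mid C')\le h(u\mid Y)\le h(u\mid C)\le g_u.\qedhere \]
\end{proof}

Divide $[0,2]^m$ into closed cubes of side $\delta/m$. Algorithm~\ref{alg:list} tries every node, every cube, and every choice of large elements.

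\begin{algorithm}[h]
\KwIn{the output of \textsc{Stream}.}
\ForEach{node $\sigma$}{
Apply Lemma~\ref{lem:smooth} to $h_\sigma$ with $r=\lceil(s(U)+1)/\delta\rceil$, obtaining $\tilde h$, $\lambda$ and $(C,C')$\;
\ForEach{cube, and each set $H\subseteq U$ of large elements with $s(H)\le1$}{
$K\gets$ the set of $x\in[0,1]^U$ with $w(x)$ in the cube, $x_u=1$ on $H$, and $x_u=0$ on the other large elements\;
If $K\neq\emptyset$, run \textsc{Ascent} on $\tilde h$ and $K$ with $T=\lceil(L/\delta)^2\rceil$ and $\Pi(Y)=\|w(Y)-w(x)\|^2/\delta$\;
For each returned $R$, list all outcomes of $\bigl(((R\cup C)\setminus C')\cup P_\sigma\bigr)\setminus Q_\sigma$\;
}
}
\caption{\textsc{List}}\label{alg:list}
\end{algorithm}

\begin{lemma}\label{lem:list}
Assume $\OPT\le1$. The list has bounded length, and the number of queries used to build it is a bounded multiple of $k$. For every $O$ with $s(O)\le1$, it contains a set $S$ with $\|w(S)-w(O)\|_1\le\epsilon$ and $f(S)\ge f(O)/2-\epsilon$.
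\end{lemma}
\begin{proof}
The set $U$ has at most $s(U)/\delta^2$ large elements and $H$ has at most $\delta^{-2}$, so the number of choices of $H$ is bounded. Since $\max h_\sigma\le2s(U)+1$, the numbers $r$, $L$ and $T$ are bounded. One value of $\tilde h$ costs a bounded number of queries to $f$. This proves the first sentence.

Fix $O$, take $\sigma$ and $J$ from Lemma~\ref{lem:core}, and put $X=(O\cap U)\cup J$. Let $H$ be the set of large elements of $O\cap U$, and choose a cube containing $\E w(X)$. Then the mean of $X$ lies in $K$. Every $x\in K$ satisfies $\|w(x)-w(O\cap U)\|_1\le5\delta$, and hence $s(x)\le2$. Only small elements can be fractional in $x$, so
\[ \bar\Pi=\frac1\delta\sum_ux_u(1-x_u)\|w_u\|^2\le\delta s(x)\le2\delta. \]
Lemmas~\ref{lem:core}(i) and~\ref{lem:smooth} give $\E\tilde h(X)+\tilde h(\emptyset)\ge f(O)-13\delta$. By Lemma~\ref{lem:ascent}, some round has a point $x\in K$ and an output $R$ with
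\begin{equation}\label{eq:final}
2\tilde h(R)-\eta^2/\delta\ge f(O)-16\delta,\qquad\text{where }\eta=\|w(R)-w(x)\|.
\end{equation}

Put $R^\circ=(R\cup C)\setminus C'$ and $Y=(R^\circ\cup P_\sigma)\setminus Q_\sigma$, with $(C,C')$ independent of $(P_\sigma,Q_\sigma)$. Then $\E f(Y)=\tilde h(R)\ge f(O)/2-8\delta$, and every outcome of $Y$ is listed.

We next bound the load of $Y$. We have $s(R)\le2+\sqrt m\,\eta$ and $\E s(C)=\E s(C')\le\delta$. By \eqref{eq:growth} and Lemma~\ref{lem:core}(ii), $\tilde h(R)=O(1+\sqrt m\,\eta)$. So \eqref{eq:final} gives $\eta^2=O(\delta+\delta\sqrt m\,\eta)$. As $m\delta\le1$, it follows that $\eta=O(\sqrt\delta)$ and $s(R)=O(1)$. Moreover,
\[ w(Y)=w(R^\circ)+w(P_\sigma)-w\bigl(R^\circ\cap(P_\sigma\cup Q_\sigma)\bigr), \]
and the last term has expected $\ell_1$-norm at most $2\delta\,\E s(R^\circ)=O(\delta)$. With Lemma~\ref{lem:core}(iii), we conclude that $\xi=\|w(Y)-w(O)\|_1$ satisfies $\E\xi=O(\sqrt{m\delta})$.

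By the choice of $\delta$, we have $\E\xi\le\epsilon^2/10$, so some outcome has $\xi\le\epsilon$. When $\xi>\epsilon$, \eqref{eq:growth} gives $f(Y)\le3+2\xi\le5\xi/\epsilon$. These outcomes therefore contribute at most $\epsilon/2$ to $\E f(Y)$. The best outcome with $\xi\le\epsilon$ has value at least $f(O)/2-8\delta-\epsilon/2\ge f(O)/2-\epsilon$.
\end{proof}

\subsection{Estimating the Optimum}\label{sec:scale}

\begin{lemma}\label{lem:est}
With $O(1)$ queries per element and $O(k)$ stored elements, one can maintain a non-decreasing number $\theta$ such that $\theta/8\le\OPT'\le16\theta$ at all times. Here $\OPT'$ is the value of $\OPT$ for the elements seen so far.
\end{lemma}
\begin{proof}
Start with $\theta=0$ and work in phases. Each phase begins with $A=B=\emptyset$. When $u$ arrives, let $g_u=\max\{f(u\mid A),f(u\mid B)\}$, which is non-negative by Lemma~\ref{lem:posi}(a). If $g_u>\theta s(u)$, add $u$ to one set attaining the maximum. Let $\Gamma=f(A)+f(B)$. As soon as $\Gamma>2\theta$, end the phase and set $\theta\gets\Gamma$.

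The number $\Gamma$ is the sum of $g_u$ over $A\cup B$. Hence $s(A\cup B)\le2$ while $\Gamma\le2\theta$, and $s(A\cup B)\le3$ always. By \eqref{eq:growth}, the memory is $O(k)$ and $\Gamma\le8\OPT'$.

If $O$ lies within one phase and $s(O)\le1$, then
\[ f(O)\le f(O\cup A)+f(O\cup B)\le\Gamma+2\sum_{o\in O}g_o\le3\Gamma+2\theta. \]
This is at most $8\theta$ for the current phase, and at most $4\Gamma$ for a completed one. The final values of $\Gamma$ more than double from one completed phase to the next, and the last is the current $\theta$. Subadditivity gives $\OPT'\le16\theta$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $m\ge1$ and $\epsilon\in(0,1/2)$, there are a number $\kappa\le2^{\mathrm{poly}(m/\epsilon)}$ and a deterministic single-pass algorithm with the following guarantee for every admissible $f$, and in particular for every non-negative symmetric submodular $f$. It stores at most $\kappa k$ elements, makes at most $\kappa n$ queries, and outputs at most $\kappa$ sets. For every $O\subseteq N$ with $s(O)\le1$, one of these sets $S$ satisfies
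\[ \|w(S)-w(O)\|_1\le\epsilon\qquad\text{and}\qquad f(S)\ge\tfrac12f(O)-\epsilon\,\OPT. \]
\end{theorem}
\begin{proof}
It suffices to obtain errors $O(\epsilon)$ for $\epsilon\le1/32$. Each arriving element is first used to update $\theta$. For every $v\in\{2^i:i\in\mathbb{Z}\}$ in the range $[16\theta,\theta/\epsilon]$, we keep a copy of \textsc{Stream} for the function $f/v$. A copy starts when $v$ enters the range, beginning with the current element, and is deleted when $v$ leaves it. There are $O(\log\epsilon^{-1})$ copies at any time.

We also run \textsc{Stream} on the whole input for the zero function, which needs no queries. When a copy starts, we apply \textsc{List} to this extra run as it stood before the current element, and attach the resulting list to the copy.

If $\theta=0$ at the end, then $f$ vanishes and we output the list of the extra run. Otherwise, take the copy with $16\theta\le v<32\theta$, so that $\OPT\le v\le256\,\OPT$. Apply \textsc{List} to it. Output all unions $S_0\cup S_1$ with $S_0$ in its attached list and $S_1$ in its own list. The resource bounds follow from Section~\ref{sec:stream}, Lemmas~\ref{lem:list} and~\ref{lem:est}, and $k\le n$.

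Let $N_0$ be the prefix that this copy missed. After $N_0$ we had $\theta<\epsilon v$, so every subset of $N_0$ of size at most $1$ has value at most $16\epsilon v$. Apply Lemma~\ref{lem:list} to $O\cap N_0$ in the extra run and to $O\setminus N_0$ in the copy. This gives disjoint sets $S_0\subseteq N_0$ and $S_1$ with $\|w(S_0\cup S_1)-w(O)\|_1\le2\epsilon$ and $s(S_0)\le2$. By Lemma~\ref{lem:posi}(a), subadditivity and \eqref{eq:growth},
\[ f(S_0\cup S_1)\ge f(S_1)-f(S_0)\ge\frac{f(O)-f(O\cap N_0)}2-\epsilon v-f(S_0)\ge\frac{f(O)}2-O(\epsilon)\OPT.\qedhere \]
\end{proof}

A constraint that is not down-closed may have an optimum far below $\OPT$. When the weights are small, the additive error can nevertheless be removed.

\begin{corollary}\label{cor:mult}
If every element has size at most $\epsilon$, the guarantee of Theorem~\ref{thm:main} can be replaced by $\|w(S)-w(O)\|_1\le2\epsilon$ and $f(S)\ge(\frac12-\epsilon)f(O)$.
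\end{corollary}
\begin{proof}
Apply the theorem with accuracy $\epsilon^2/15$. The best listed set of size at most $2$ has value at least $\OPT/3$. Split it into at most $5/\epsilon$ parts of size at most $\epsilon$. The best part $T$ has $f(T)\ge\epsilon\OPT/15$. For every listed $S$, add $S\cup T$ and $S\setminus T$ to the list.

Given $O$, let $S$ be the set provided by the theorem. If $f(O)\ge\epsilon\OPT/15$, then $S$ itself works. Otherwise, by Lemma~\ref{lem:posi}(b), one of $S\cup T$ and $S\setminus T$ has value at least $f(T)/2\ge f(O)/2$.
\end{proof}

So let $\mathcal Z$ be any set of allowed loads of $\ell_1$-norm at most $1$, possibly revealed after the pass. The best listed set whose load is within $2\epsilon$ of $\mathcal Z$ has value at least $(\frac12-\epsilon)\max\{f(O):w(O)\in\mathcal Z\}$.

\section{Cardinality Constraint}\label{sec:card}

For a cardinality constraint, the error in the load can be repaired. We use a standard fact. Order a set $Y$, and let $y_u$ be the marginal value of $u$ with respect to its predecessors. By submodularity,
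\begin{equation}\label{eq:chain}
f(Y')\ge\sum_{u\in Y'}y_u\quad\text{for all }Y'\subseteq Y,\text{ with equality for }Y'=Y.
\end{equation}

\begin{theorem}\label{thm:card}
For admissible $f$ and the constraint $|S|\le k$, there is a deterministic single-pass algorithm with ratio $\frac12-\epsilon$ that stores $O_\epsilon(k)$ elements and makes $O_\epsilon(n)$ queries. The same holds for the constraint $|S|=k$ when $n\ge2k$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $m=1$ and $w_u=1/k$. Replace each listed set $Y$ with more than $k$ elements by its $k$ elements of largest $y_u$, and return the best set. The set that matches an optimal solution has at most $(1+\epsilon)k$ elements. By \eqref{eq:chain}, it keeps at least a $1/(1+\epsilon)$ fraction of its value. The ratio is $\frac12-O(\epsilon)$, and we rescale $\epsilon$.

For $|S|=k$, also store the first $2k$ elements as a reserve. Any set with at most $k$ elements can be padded to exactly $k$ with random reserve elements, each used with probability at most $\frac12$. By Lemma~\ref{lem:lovasz}, the optimum for $|S|=k$ is therefore at least $\OPT/2$. If a listed set lacks $j\le\epsilon k$ elements, the reserve contains $\lfloor1/\epsilon\rfloor$ disjoint groups of $j$ elements outside it. By Lemma~\ref{lem:lovasz}, adding the best group loses an $O(\epsilon)$ fraction of the value. Return the best resulting set with exactly $k$ elements.
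\end{proof}

The ratio cannot be improved. For any fixed rational $k/n\in(0,1)$ and $\epsilon>0$, ratio $\frac12+\epsilon$ for non-negative symmetric submodular functions requires exponentially many queries under either constraint, even offline \cite[Theorem~1.4]{Feldman}.

\section{Packing and Covering Constraints}\label{sec:pack}

Let $A$ be a non-negative $m\times n$ matrix and $b$ a positive vector, and write $A_i(S)=\sum_{u\in S}A_{iu}$. Row $i$ is either a \emph{packing} constraint $A_i(S)\le b_i$ or a \emph{covering} constraint $A_i(S)\ge b_i$. The \emph{width} is $W=\min\{b_i/A_{iu}:A_{iu}>0\}$. In this section, $O$ is an optimal feasible set.

\subsection{A Fixed Number of Packing Constraints}

\begin{theorem}\label{thm:pack}
For admissible $f$ and $m$ packing constraints of width $W\ge4m/\epsilon$, there is a deterministic single-pass algorithm with ratio $\frac12-\epsilon$ and $O_{\epsilon,m}(n)$ queries. The number of stored elements is $O_{\epsilon,m}(1)$ times the largest cardinality of a feasible set.
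\end{theorem}
\begin{proof}
Put $\gamma=\epsilon/4$ and $w_u=(A_{iu}/(mb_i))_{i\in[m]}$. Feasible sets have size at most $1$, sets of size at most $1/m$ are feasible, and every element has size at most $\gamma/m$. A set of size at most $1$ thus splits into at most $3m$ feasible sets. This gives $\OPT\le3mf(O)$ and the memory bound. Apply Theorem~\ref{thm:main} with accuracy $\gamma/m$, and return the best feasible listed set.

Take the numbers $y_u$ of \eqref{eq:chain} for $Y=O$, and let $O^+=\{u\in O:y_u>0\}$. The maximum of $\sum_uy_uz_u$ over $z\in[0,1]^{O^+}$ with $Az\le(1-2\gamma)b$ is at least $(1-2\gamma)f(O)$. An optimal vertex has at most $m$ fractional coordinates. Rounding them up gives a set $O'$ with $A_i(O')\le(1-\gamma)b_i$ for all $i$ and $f(O')\ge(1-2\gamma)f(O)$. The listed set that matches $O'$ is feasible. Its value is at least $f(O')/2-3\gamma f(O)\ge(\frac12-\epsilon)f(O)$.
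\end{proof}

\subsection{Many Constraints}

Offline, \textsc{Ascent} can be applied to $f$ directly, and the dependence on $m$ and $1/\epsilon$ becomes polynomial.

\begin{theorem}\label{thm:many}
There is an absolute constant $c$ with the following property. Let $f$ be admissible, let $\epsilon\in(0,1/2)$, and consider a feasible system of $m$ packing and covering constraints of width $W\ge c\,\epsilon^{-2}\ln(mn/\epsilon)$. A deterministic algorithm with $O(n^3/\epsilon^2)$ queries finds a set of value at least $(\frac12-\epsilon)f(O)$ that satisfies each constraint up to a factor $1\pm\epsilon$. If there are no covering constraints, the set is feasible.
\end{theorem}
\begin{proof}
It suffices to obtain errors $O(\epsilon)$ for small $\epsilon$. Scale the rows so that $b_i=W$ and $A_{iu}\le1$. Let $K\subseteq[0,1]^N$ be the linear relaxation, and let $M=\max_uf(u)$. (If $M=0$, then $f$ vanishes; take $M=1$ and use only the feasibility argument.) Run \textsc{Ascent} on $f$ with $\lambda_u=M$, $T=\lceil n^2/\epsilon^2\rceil$ and
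\[ \Pi(Y)=4nM\Bigl(\sum_{i\text{ packing}}(1+\epsilon)^{A_i(Y)-(1+\epsilon)W}+\sum_{i\text{ covering}}(1-\epsilon)^{A_i(Y)-(1-\epsilon)W}\Bigr). \]
If $Y$ is obtained by rounding $x\in K$ independently, then $\E(1\pm\epsilon)^{A_i(Y)}\le\exp(\pm\epsilon(Ax)_i)$. As in the proof of the Chernoff bounds, each summand therefore has expectation at most $e^{-\epsilon^2W/3}$. Hence $\bar\Pi\le\epsilon M$.

By Lemmas~\ref{lem:major} and~\ref{lem:sweep}, every output satisfies $\Pi(R_t)\le2f(R_t)+\epsilon M<4nM$. So every summand is below $1$, and $R_t$ meets all constraints up to a factor $1\pm\epsilon$. By Lemma~\ref{lem:ascent}, the best output $R$ has $f(R)\ge f(O)/2-\epsilon M$.

Let $u$ have value $M$, and return the better set $S$ among $R\cup u$ and $R\setminus u$. One of the two is $R$, and $f(S)\ge M/2$ by Lemma~\ref{lem:posi}(b). Thus $(1+2\epsilon)f(S)\ge f(O)/2$. Since $1\le\epsilon W$, the set $S$ meets the constraints up to a factor $1\pm2\epsilon$.

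If all rows are packing constraints, first replace $b$ by $(1-2\epsilon)b$. The output is then feasible for the original system. In Lemma~\ref{lem:ascent}, take $X=O$ with probability $1-2\epsilon$ and $X=\emptyset$ otherwise. This costs a further factor $1-2\epsilon$ in value.
\end{proof}

\section{Conclusion}\label{sec:end}

For symmetric submodular functions under a cardinality constraint, the best ratio of any algorithm with polynomially many queries is already approached by a deterministic algorithm with one pass and linearly many queries. The same pass serves every constraint on a fixed number of loads, up to a small violation.

Two questions remain. First, can the constant $\kappa$ in Theorem~\ref{thm:main} be made polynomial in $1/\epsilon$ when $m=1$? Second, is there a deterministic $(1/2-\epsilon)$-approximation under a general matroid with $\mathrm{poly}(n,1/\epsilon)$ queries? The twin sweep does not give this, because it fixes the elements in an order dictated by $x$ and controls feasibility only through a penalty.

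\end{document}
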